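# A SHORT PROOF OF NEAR-OPTIMALITY FOR POLICY GRADIENT IN MULTI-AGENT SUBTEAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chen et al. (2026) state that log barrier regularized policy gradient finds a near-optimal policy when agents form fully correlated subteams along which the environment approximately decomposes. We give a short proof built on one directional derivative, which controls the advantage of a whole subteam at once. The printed theorem allows arbitrarily small stepsizes and cannot hold as written. For every game and partition it covers, we obtain its accuracy and iteration count, with its regularization weight, on an explicit interval of stepsizes. This interval contains the largest printed stepsize unless one large subteam holds almost all agents. In that case, our bound at that particular stepsize loses a factor at most linear in the number of agents. With tuned parameters, our bound is always smaller than the original and is exponential only in the size of the largest subteam.

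## 1 INTRODUCTION

Cooperative multi-agent reinforcement learning must balance coordination against cost. Independent policies are cheap to execute, but gradient methods can leave them at poor equilibria. Fully correlated policies are more expressive, but their size is exponential in the number of agents. Subteams lie between the two: an agent sees the actions of the earlier members of its group, and different groups act independently.

Chen et al. (2026, Theorem 2) give a finite-time suboptimality bound for this architecture. Their argument works agent by agent. It bounds local advantages, lower bounds the probabilities of parent actions, runs a backward induction through each subteam, and transfers the outcome to auxiliary subteam value functions. We show that these steps can be avoided by working with the joint policy throughout. This paper makes three contributions:

- For any dependency graph, we rewrite the regularizer as the log barrier of the joint policy, and bound the time needed to reach a small gradient (Section 4).
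- We derive near-optimality from one telescoping sum and one pointwise identity (Section 5). The only reinforcement learning results we import are the policy gradient theorem and the performance difference lemma.
- We explain why the printed stepsize condition needs repair, identify the case in which we do not match its constants, and give a counterexample to the key lemma of the original proof (Section 6). The proof of our theorems does not use this section.

## 2 RELATED WORK

**Log barrier policy gradient.** Our outline is that of Agarwal et al. (2021, Section 5.2): smoothness gives a small gradient, the barrier turns a small gradient into small advantages, and the performance difference lemma concludes. For a single agent, our Lemma 2 is a rearrangement of their gradient formula. Zhang et al. (2022) and Chen et al. (2022) use this outline to reach Nash equilibria with product policies. Our smoothness calculation follows the score function approach of Papini et al. (2022) and Yuan et al. (2022).

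**Correlated policies.** Chen & Zhang (2023) analyze the asymptotic behavior of policy gradient for Bayesian network policies. The closest work is Chen et al. (2026), from which we take the model, the algorithm and the target guarantee. We know of no other proof of that guarantee. Ding et al. (2025) study which sparse action dependencies permit global optimality, and Wang et al. (2026) bound the loss from planning separately in subteams.

**Decomposable environments.** Additive rewards and transitions yield an additive action-value function. This observation is used by Dou et al. (2022) and, with error terms, by Chen et al. (2026). Our Lemma 3 is a condensed form of the latter estimate, with the same constant. The main new ingredient here is the direction constructed for Lemma 2.

## 3 PRELIMINARIES

A finite cooperative Markov game has agents $\mathcal N=\{1,\dots,N\}$, states $\mathcal S$, joint actions $\mathcal A=\prod_i\mathcal A^i$, transition kernel $P$, common reward $r$, initial distribution $\mu$ and discount $\gamma\in[0,1)$. A joint policy $\pi$ has value functions $V_\pi,Q_\pi$ and advantage $A_\pi(s,a)=Q_\pi(s,a)-V_\pi(s)$. Its visitation measure $d_\pi(s)=\sum_{t\ge0}\gamma^t\Pr^\pi(s_t=s)$, with $s_0\sim\mu$, has total mass $1/(1-\gamma)$. Let $\mathrm{subopt}(\pi)=\max_{\pi'}V_{\pi'}(\mu)-V_\pi(\mu)$. As in Chen et al. (2026), two assumptions are in force throughout.

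**Assumption 1.** *Every joint policy has $d_\pi(s)>0$ at every state. We write $M=\max_{\pi,\pi'}\|d_\pi/d_{\pi'}\|_\infty$.*

**Assumption 2.** *Rewards lie in $[0,1]$.*

The policy gradient theorem (Sutton et al., 2000) says that a positive, differentiably parameterized policy satisfies

$$\nabla V_{\pi_\theta}(\mu)=\sum_{s,a}d_{\pi_\theta}(s)\,\pi_\theta(a|s)\,A_{\pi_\theta}(s,a)\,\nabla\log\pi_\theta(a|s).\tag{1}$$

The performance difference lemma (Kakade & Langford, 2002) says that any two policies satisfy

$$V_{\pi'}(\mu)-V_\pi(\mu)=\sum_{s,a}d_{\pi'}(s)\,\pi'(a|s)\,A_\pi(s,a).\tag{2}$$

Neither formula has a factor $1/(1-\gamma)$, because $d_\pi$ is unnormalized.

**Shorthand notations.** A subscript $\theta$ stands for $\pi_\theta$, and $\|\cdot\|$ is the Euclidean norm. For $\mathcal C\subseteq\mathcal N$, with complement $-\mathcal C$, let $\mathcal A^{\mathcal C}=\prod_{i\in\mathcal C}\mathcal A^i$. For $b\in\mathcal A^{\mathcal C}$ and $a\sim\pi_\theta(\cdot|s)$, put

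$$\pi^{\mathcal C}_\theta(b|s)=\Pr(a^{\mathcal C}=b),\qquad A^{\mathcal C}_\theta(s,b)=\mathbb E\big[A_\theta(s,a)\mid a^{\mathcal C}=b\big].$$

## 4 WARM-UP: SMALL GRADIENTS UNDER ANY DEPENDENCY GRAPH

Fix a directed acyclic graph (DAG) on the agents, and let $\mathcal P^i$ be the set of parents of $i$. The tabular softmax Bayesian network policy is

$$\pi_\theta(a|s)=\prod_i\pi^i_\theta(a^i|s,a^{\mathcal P^i}),\qquad \pi^i_\theta(a^i|s,a^{\mathcal P^i})\propto\exp\theta^i(s,a^{\mathcal P^i},a^i).$$

For $\lambda>0$, the objective and the updates are

$$L_\lambda(\theta)=V_\theta(\mu)-\lambda\sum_i\mathbb E_{(s,a^{\mathcal P^i})\sim\mathrm{Unif}}\,\mathrm{KL}\big(\mathrm{Unif}_{\mathcal A^i},\pi^i_\theta(\cdot|s,a^{\mathcal P^i})\big),\tag{3}$$

$$\theta_0=0,\qquad\theta_{t+1}=\theta_t+\eta\nabla L_\lambda(\theta_t).\tag{4}$$

The $i$-th expectation in (3) is the mean of $-\log\big(|\mathcal A^i|\,\pi^i_\theta(a^i|s,a^{\mathcal P^i})\big)$ over uniform $(s,a)$. Adding these logarithms, as in the chain rule for KL divergence, gives

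$$L_\lambda(\theta)=V_\theta(\mu)+\frac{\lambda}{|\mathcal S||\mathcal A|}\sum_{s,a}\log\big(|\mathcal A|\,\pi_\theta(a|s)\big).\tag{5}$$

By (1), therefore,

$$\nabla L_\lambda(\theta)=\sum_{s,a}\Big(d_\theta(s)\pi_\theta(a|s)A_\theta(s,a)+\frac{\lambda}{|\mathcal S||\mathcal A|}\Big)\nabla\log\pi_\theta(a|s).\tag{6}$$

The usual ascent argument applies, with a smoothness constant that does not depend on $N$.

**Lemma 1** (Proof in A.1). *The function $L_\lambda$ is $\beta$-smooth for $\beta=(1-\gamma)^{-2}+\lambda/|\mathcal S|$. If $0<\eta\le1/\beta$, then for every $T\ge1$ the iterates (4) satisfy*

$$\min_{t<T}\|\nabla L_\lambda(\theta_t)\|^2\le\frac{2}{\eta T(1-\gamma)}.$$

## 5 NEAR-OPTIMALITY VIA ONE DIRECTIONAL DERIVATIVE

We now add the structural hypothesis of Chen et al. (2026), which holds for the rest of this section.

**Assumption 3.** *The agents are partitioned into subteams $\mathcal C_1,\dots,\mathcal C_K$, and two distinct agents are adjacent in the DAG exactly when they share a subteam. There are real-valued functions $P^k,r^k,\epsilon_P,\epsilon_r$ with*

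$$P(s'|s,a)=\sum_kP^k(s'|s,a^{\mathcal C_k})+\epsilon_P(s'|s,a),\qquad r(s,a)=\sum_kr^k(s,a^{\mathcal C_k})+\epsilon_r(s,a).\tag{7}$$

By acyclicity, each subteam can be ordered so that the parents of a member are exactly the earlier members. Different subteams act independently given the state. Write $|\epsilon_P|$ and $|\epsilon_r|$ for the largest absolute values of the errors, and set

$$\delta=|\epsilon_r|+\frac{\gamma|\mathcal S||\epsilon_P|}{1-\gamma},\qquad D=\max_k|\mathcal C_k|\,|\mathcal A^{\mathcal C_k}|^2.$$

The central estimate treats the action of a subteam as a single action.

**Lemma 2** (Proof in A.2). *For every $\theta$, state $s$, subteam $\mathcal C$ and $b\in\mathcal A^{\mathcal C}$,*

$$\pi^{\mathcal C}_\theta(b|s)\Big(d_\theta(s)A^{\mathcal C}_\theta(s,b)-\frac\lambda{|\mathcal S|}\Big)\le\sqrt{|\mathcal C|}\,\|\nabla L_\lambda(\theta)\|-\frac{\lambda}{|\mathcal S||\mathcal A^{\mathcal C}|}.\tag{8}$$

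A small gradient makes the right side nonpositive, and hence also the bracket on the left. Only the sign of $\pi^{\mathcal C}_\theta(b|s)$ matters, so no quantitative lower bound on an action probability is needed. It remains to combine the subteams.

**Lemma 3** (Proof in A.3). *For every $\theta$, state $s$ and joint action $b$,*

$$A_\theta(s,b)\le\sum_kA^{\mathcal C_k}_\theta(s,b^{\mathcal C_k})+2K\delta.$$

**Theorem 1** (Proof in A.4). *Let $\lambda>0$ and $0<\eta\le1/\beta$. The iterates (4) satisfy*

$$\min_{t\le T}\mathrm{subopt}(\pi_{\theta_t})\le KM\lambda+\frac{2K\delta}{1-\gamma}\qquad\text{whenever}\qquad T\ge\frac{2D|\mathcal S|^2}{\eta\lambda^2(1-\gamma)}.\tag{9}$$

The guarantee of Chen et al. (2026) follows by substitution. Their constants are

$$m=\max_i|\mathcal A^i|,\qquad g=\sum_k2^{|\mathcal C_k|}-K,\qquad\beta_\lambda=\frac{8N}{(1-\gamma)^3}+\frac{2\lambda N}{|\mathcal S|},$$

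$$T_0=\frac{256NM^2|\mathcal S|^2|\mathcal A|^2m^2g^2}{\epsilon^2(1-\gamma)^4}+\frac{32NM|\mathcal S||\mathcal A|^2m^2g}{\epsilon(1-\gamma)}.$$

To describe the admissible stepsizes, define

$$\rho=\frac{D}{4m^2|\mathcal A|^2}=\max_k\frac{|\mathcal C_k|}{4m^2|\mathcal A^{-\mathcal C_k}|^2}\le\frac{N}{4m^2}.$$

**Theorem 2** (Proof in A.5). *Let $\epsilon>0$ and $\lambda=\epsilon/(2Mg)$. For every $\eta$ in the nonempty interval $[\rho/\beta_\lambda,\,2N/\beta_\lambda]$ and every $T\ge T_0$, the iterates (4) satisfy*

$$\min_{t\le T}\mathrm{subopt}(\pi_{\theta_t})\le\epsilon+2K\Big(\frac{|\epsilon_r|}{1-\gamma}+\frac{\gamma|\mathcal S||\epsilon_P|}{(1-\gamma)^2}\Big).\tag{10}$$

*More generally, (10) holds for every $0<\eta\le2N/\beta_\lambda$ once $T\ge\rho T_0/(\eta\beta_\lambda)$.*

**Proof sketch.** *1) Small gradient:* Lemma 1 supplies an iterate at which the right side of (8) is nonpositive for every subteam. *2) Small advantages:* at that iterate each subteam advantage is at most $\lambda/(|\mathcal S|d_\theta(s))$, and Lemma 3 adds these bounds. *3) Near-optimality:* identity (2) turns the sum into (9).

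Theorem 1 also suggests better parameters. In the nontrivial range $\epsilon\le1/(1-\gamma)$, take $\lambda=\epsilon/(KM)$ and $\eta=1/\beta$. Then $\beta\le2/(1-\gamma)^2$, so (10) holds whenever

$$T\ge\frac{4K^2M^2|\mathcal S|^2\max_k|\mathcal C_k||\mathcal A^{\mathcal C_k}|^2}{\epsilon^2(1-\gamma)^3}.$$

Since $K\le g$ and $D\le N|\mathcal A|^2$, this threshold is always below $T_0$. It involves neither $g$ nor the size of the full joint action space.

## 6 COMPARISON WITH THE PRINTED STATEMENT

**A lower bound on the stepsize is necessary.** Our Theorem 2 differs from Theorem 2 of Chen et al. (2026) only in the stepsize condition, which they print as $\eta\le1/\beta_\lambda$. That version is false. Take one state, one agent, two actions with rewards $0$ and $1$, $\gamma=0$, zero decomposition errors and $\epsilon=1/4$. Fix $T\ge T_0$ and let $\eta\to0$. All policies up to time $T$ tend to the uniform policy, whose suboptimality is $1/2$.

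**The stepsize $\eta=1/\beta_\lambda$.** This is the natural reading of the printed condition. Theorem 2 covers it, with every constant unchanged, when $\rho\le1$. If each agent has at least two actions, $\rho>1$ requires a subteam with

$$|\mathcal C_k|>16\cdot4^{\,N-|\mathcal C_k|}.$$

Such a subteam has more than 16 members and leaves out fewer than $\log_4(N/16)$ agents.

When $\rho>1$, we fall short of this reading. We need either the stepsize $\rho/\beta_\lambda$ with $T_0$ iterations, or the stepsize $1/\beta_\lambda$ with $\rho T_0$ iterations. We do not know whether $T_0$ iterations at stepsize $1/\beta_\lambda$ always suffice.

**The original argument does not settle that case.** Inequality (9) of Chen et al. (2026), namely $\pi^i\ge1/(2|\mathcal A^i|)$, is derived for actions with nonnegative advantage. Their Appendix A.5 then applies it to arbitrary parent actions. With zero decomposition errors, the resulting Lemma 3 of that paper asserts that $\|\nabla L_\lambda(\theta)\|\le\lambda/(2m|\mathcal S||\mathcal A|)$ implies $\mathrm{subopt}(\pi_\theta)\le2\lambda Mg$. Our argument proves this implication when $\rho\le1$, but it fails in general.

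**Proposition 1** (Proof in A.6). *There are a one-state game with one subteam of $512$ binary agents and zero decomposition errors, a weight $\lambda>0$ and a parameter $\theta$ such that*

$$\|\nabla L_\lambda(\theta)\|=\frac{\lambda}{2m|\mathcal S||\mathcal A|}\qquad\text{and}\qquad\mathrm{subopt}(\pi_\theta)>2\lambda Mg.$$

## 7 CONCLUSION

The agents' log barriers add up to the barrier of the joint policy, and a direction with $|\mathcal C|$ nonzero coordinates isolates any action of a subteam $\mathcal C$. These two facts reduce the subteam guarantee to the single-agent argument. They also remove the faulty step in the original proof and give an iteration bound governed by the largest subteam.

## A PROOFS

### A.1 PROOF OF LEMMA 1

Let primes denote derivatives along a unit vector $v$, and let $v_s$ collect the coordinates of $v$ at state $s$. The second derivative of a log-softmax is minus a variance, so

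$$0\le-\big(\log\pi_\theta(a|s)\big)''=\sum_i\mathrm{Var}_{x\sim\pi^i_\theta(\cdot|s,a^{\mathcal P^i})}\big[v^i(s,a^{\mathcal P^i},x)\big]\le\|v_s\|^2.\tag{11}$$

Since $\sum_s\|v_s\|^2=1$, the barrier term in (5) has second derivative at most $\lambda/|\mathcal S|$ in absolute value.

Let $\ell$ be the log-probability of a trajectory $(s_0,a_0,\dots,s_t,a_t)$. The set of possible trajectories does not depend on $\theta$, and (11) gives $0\le-\ell''\le t+1$. Every function $f$ of the trajectory satisfies

$$(\mathbb Ef)''=\mathbb E\big[f\,(\ell')^2\big]-\mathbb E\big[f\,(-\ell'')\big].$$

Taking $f=1$ shows that $\mathbb E[(\ell')^2]\le t+1$. For $f=r(s_t,a_t)$, both terms on the right therefore lie in $[0,t+1]$. Hence

$$|V_\theta(\mu)''|\le\sum_{t\ge0}\gamma^t(t+1)=(1-\gamma)^{-2}.$$

These uniform bounds, together with $|(\mathbb Ef)'|\le\sqrt{t+1}$, justify differentiating term by term. Thus $L_\lambda$ is $\beta$-smooth.

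For $\eta\le1/\beta$, smoothness gives $L_\lambda(\theta_{t+1})-L_\lambda(\theta_t)\ge\frac\eta2\|\nabla L_\lambda(\theta_t)\|^2$. Sum over $t<T$, and use $L_\lambda(0)=V_0(\mu)\ge0$ and $L_\lambda(\theta_T)\le V_{\theta_T}(\mu)\le1/(1-\gamma)$. $\square$

### A.2 PROOF OF LEMMA 2

Number the members of $\mathcal C$ as $1,\dots,n$ so that $\mathcal P^i=\{1,\dots,i-1\}$. Put

$$p_i=\pi^i_\theta(b^i|s,b^{\mathcal P^i}),\qquad w_i=\prod_{j=i+1}^np_j,\qquad I_i(a)=\mathbf 1\{a^j=b^j\text{ for }j=1,\dots,i\}.$$

In particular $w_n=1$, $w_0=\pi^{\mathcal C}_\theta(b|s)$ and $I_0=1$. Let $v$ have entry $w_i$ at the coordinate $\theta^i(s,b^{\mathcal P^i},b^i)$ for $i=1,\dots,n$, and zeros elsewhere. Then $\|v\|\le\sqrt n$.

The derivative of $\log\pi_\theta(a|s)$ in the $i$-th of these coordinates is $I_i(a)-p_iI_{i-1}(a)$. Since $w_ip_i=w_{i-1}$, the derivative along $v$ telescopes:

$$\langle v,\nabla\log\pi_\theta(a|s)\rangle=\sum_{i=1}^n\big(w_iI_i(a)-w_{i-1}I_{i-1}(a)\big)=\mathbf 1\{a^{\mathcal C}=b\}-\pi^{\mathcal C}_\theta(b|s).$$

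At all other states this derivative is zero. Substituting into (6), and using $\sum_a\pi_\theta(a|s)A_\theta(s,a)=0$, we get

$$\langle v,\nabla L_\lambda(\theta)\rangle=\pi^{\mathcal C}_\theta(b|s)\Big(d_\theta(s)A^{\mathcal C}_\theta(s,b)-\frac\lambda{|\mathcal S|}\Big)+\frac{\lambda}{|\mathcal S||\mathcal A^{\mathcal C}|}.$$

The Cauchy–Schwarz inequality gives (8). $\square$

### A.3 PROOF OF LEMMA 3

Fix $s$ and write $Q(a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)V_\theta(s')$. By (7) and $0\le V_\theta\le1/(1-\gamma)$, we have $Q(a)=\sum_kf_k(a^{\mathcal C_k})+e(a)$ for some functions $f_k$ and $e$ with $|e|\le\delta$. For every joint action $a$, the $f_k$ cancel in

$$Q(b)-Q(a)-\sum_k\big[Q(b^{\mathcal C_k},a^{-\mathcal C_k})-Q(a)\big]=e(b)+(K-1)e(a)-\sum_ke(b^{\mathcal C_k},a^{-\mathcal C_k})\le2K\delta.$$

Average over $a\sim\pi_\theta(\cdot|s)$. The first difference becomes $A_\theta(s,b)$. Because subteams act independently, the $k$-th bracket becomes $A^{\mathcal C_k}_\theta(s,b^{\mathcal C_k})$. $\square$

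### A.4 PROOF OF THEOREM 1

By Lemma 1 and the bound on $T$, some iterate $\theta$ has $\|\nabla L_\lambda(\theta)\|\le\lambda/(|\mathcal S|\sqrt D)$. The right side of (8) is then nonpositive for every subteam. Softmax probabilities are positive, so every subteam advantage at $s$ is at most $\lambda/(|\mathcal S|d_\theta(s))$. Lemma 3 and (2), with an optimal policy $\pi^*$, give

$$\mathrm{subopt}(\pi_\theta)\le\sum_sd_{\pi^*}(s)\Big(\frac{K\lambda}{|\mathcal S|d_\theta(s)}+2K\delta\Big)\le KM\lambda+\frac{2K\delta}{1-\gamma}.\qquad\square$$

### A.5 PROOF OF THEOREM 2

Since $\beta_\lambda\ge2N\beta$, Theorem 1 applies to every $0<\eta\le2N/\beta_\lambda$. Since $K\le g$, we have $KM\lambda\le\epsilon/2$. Finally, substituting $\epsilon=2Mg\lambda$ gives

$$T_0=\frac{8\beta_\lambda m^2|\mathcal S|^2|\mathcal A|^2}{\lambda^2(1-\gamma)}.$$

The threshold in (9) therefore equals $\rho T_0/(\eta\beta_\lambda)$, which is at most $T_0$ when $\eta\ge\rho/\beta_\lambda$. $\square$

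### A.6 PROOF OF PROPOSITION 1

Take one state, any $\gamma\in[0,1)$, and $N=512$ binary agents with the complete DAG in numerical order. Then $K=M=1$, $d_\theta=1/(1-\gamma)$, $g=2^N-1$, and (7) holds with zero errors. Put $u=2^{-N}$. Choose $\theta$ so that agent 1 plays $1$ with probability $u^2/2$, and every other agent plays $1$ with probability $q=2^{-1/N}$ whatever its parents do. Call this policy $\pi$.

For a binary string $h$ of length less than $N$, set $z(h1)=-z(h0)=u/128$ if $h$ contains no zero, and $z(h1)=z(h0)=0$ otherwise. Define

$$G(\emptyset)=0,\qquad G(hx)=z(hx)+\pi(x|h)G(h)\quad(x\in\{0,1\}).$$

Then $G(h0)+G(h1)=G(h)$. So $G(h)$ is the sum of $G(a)$ over the joint actions $a$ that extend $h$, and $\sum_aG(a)=0$. Define rewards by

$$r(a)=\frac12+(1-\gamma)\lambda\Big(1+\frac{G(a)-u}{\pi(a)}\Big),$$

with $\lambda>0$ small enough that they lie in $[0,1]$.

The mean reward under $\pi$ is $1/2$, so $A_\theta(a)=r(a)-1/2$. The coefficient of $\nabla\log\pi(a)$ in (6) is thus $\lambda(\pi(a)+G(a))$. Since $\sum_a\pi(a)\nabla\log\pi(a)=0$,

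$$\frac{\partial L_\lambda}{\partial\theta(h,x)}=\lambda\big(G(hx)-\pi(x|h)G(h)\big)=\lambda z(hx).$$

Hence $\|\nabla L_\lambda(\theta)\|=\lambda\sqrt{2N}\,u/128=\lambda u/4$, which is the stated value.

For the all-ones action $\mathbf 1$, we have $G(\mathbf 1)=\frac u{128}\sum_{j=0}^{N-1}q^j\ge2u$ and $\pi(\mathbf 1)\le u^2/2$. Therefore

$$\mathrm{subopt}(\pi)\ge\frac{r(\mathbf 1)-1/2}{1-\gamma}\ge\frac{\lambda u}{u^2/2}=2\lambda\,2^N>2\lambda Mg.\qquad\square$$
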